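# Accelerated reweighted nuclear norm minimization: fast matrix completion near the uniqueness threshold without incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a reweighted singular value shrinkage algorithm that completes a fixed real $n\times n$ matrix of rank $r$ from uniformly random entries, with no incoherence assumption. Let $\mu$ be the algebraic coherence of the matrix, which equals 1 in general position. Then $O(\mu nr\log^5 n)$ entries suffice, whereas $\mu nr/2$ almost never determine the matrix. For entries bounded by 1, the algorithm reaches entrywise accuracy $\delta$ with high probability in $O(\mu^2nr^2(L+\log(n/\delta))\log^7n)$ exact real operations. Here $2^L$ is the range of an unknown diagonal scaling that makes the matrix $5\mu$-incoherent, and bounds on $\mu r$ and $L$ are inputs. For bounded $\mu$, each bit of accuracy or range thus costs as much as checking a factorization against the data, up to logarithms.

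*Keywords:* Matrix rank minimization; Matrix completion; Iterative reweighting

## 1. Introduction

Matrix completion is the rank minimization problem

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t. } X_{ij}=M_{ij},\ (i,j)\in\Omega,\tag{1}$$

where $M\in\mathbb R^{n\times n}$ has rank $r\ge1$ and $\Omega$ contains each position independently with probability $q$.

The usual relaxation minimizes the nuclear norm [4]. It succeeds when $q/\log n$ exceeds a constant times the largest *leverage score* of $M$, that is, the largest diagonal entry of the projectors onto its column and row spaces [5,6]. Hariri [7] attains this rate with a fast algorithm. A single large leverage score makes these guarantees vacuous, even when (1) has a unique solution.

Tighter relaxations are meant to close this gap. Lin and Wei [1] minimize $\sum_k(\sigma_k(X)+\varepsilon)^p$ plus a data term by reweighted nuclear norm minimization (RNNM), and accelerate it with an extra descent step. Their aim is a fast method that needs fewer measurements than the nuclear norm. We ask whether such a method can be fast whenever (1) is well posed.

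Well-posedness is governed by

$$\kappa_0=\max_{\mathcal S}\frac{\dim\mathcal S}{|\operatorname{supp}\mathcal S|}=:\frac{\mu r}{n},$$

where $\mathcal S$ runs over nonzero subspaces of the column space or the row space. Yan et al. [5] introduced this algebraic coherence $\mu$ and proved that (1) identifies $M$ when $q\gtrsim\kappa_0\log n$. Their argument gives no efficient algorithm. If all $r\times r$ minors of $M$ are nonzero, then $\mu=1$.

Write $D_a=\operatorname{Diag}(a)$. Call $M$ *$(\kappa,L)$-scalable* if, for some $a^*,b^*\in[2^{-L},1]^n$, all leverage scores of $D_{a^*}MD_{b^*}$ are at most $\kappa$. We count exact real operations, including elementary functions and random draws, and charge $O(k^3)$ for a $k\times k$ SVD.

**Theorem 1.** *There are an absolute constant $C_1$ and a randomized algorithm with the following property. Let $n\ge2$, and let $M\ne0$ be a fixed $(\kappa,L)$-scalable matrix with $|M_{ij}|\le1$. Suppose $q\ge C_1\kappa\log^5n$ and $0<\delta\le1$. Given $q,\kappa,L,\delta$ and the observations, with probability at least $1-n^{-8}$ the algorithm returns a factored matrix $X$ with $\max_{ij}|X_{ij}-M_{ij}|\le\delta$ after*

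$$O\big(|\Omega|+\kappa^2n^3(L+\log(n/\delta))\log^7n\big)$$

*operations.*

Proposition 1 shows that $\kappa=5\kappa_0$ is always admissible and that uniqueness fails for $q\le\kappa_0/2$. The sampling rate is therefore within $O(\log^5n)$ of optimal for each individual matrix. It does not depend on $L$, $\delta$ or the condition number.

For example, take $M=uu^T$ with $u=(1,2^{-L},\dots,2^{-L})^T$, so that $\kappa=1/n$. If $L>\log_2n+1/p$, zeroing the first entry lowers the Schatten $p$-norm. Even global Schatten $p$-norm minimization then fails with probability at least $1-q$. For $L=O(\log n)$, Theorem 1 reaches inverse polynomial accuracy with $n\operatorname{polylog}n$ entries and operations.

The closest algorithmic work is by Kelner et al. [8]. They recover 99% of the rows and columns of an arbitrary low rank matrix from $n^{1+o(1)}r$ entries in time $n^{1+o(1)}r^2$. Their full recovery needs quantitative regularity of the singular spaces, and their sample size grows with the accuracy. Corollary 1 removes the $n^{o(1)}$ factors and the dependence of the sample size on accuracy, and uses one sample for all matrices. For matrices that are already incoherent, the bounds of [7] remain better than ours.

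We use the limit $p\to0$ of the objective in [1], which is the log-det heuristic [2,3]. Our extra descent step acts on row and column weights. Such weights appear in [9,10], and their effect on leverage scores is studied in [11,12]. Measuring progress outside a few unknown rows and columns is an idea of [8].

Section 2 collects preliminaries, and Section 3 proves a sampling inequality. Section 4 presents the iteration, which is analyzed in Section 5. Section 6 explains how to restart it, Section 7 proves Theorem 1, and Section 8 concludes.

## 2. Preliminaries

A *line* is a row or a column. We write $\Pi_S$ for a coordinate projector, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

**Proposition 1.** *(a) $M$ is $(5\kappa_0,L)$-scalable for some finite $L$.*

*(b) Suppose both singular vector matrices of $M$ keep least singular value at least $\varsigma>0$ after any $n/10$ or fewer rows are deleted. Then $M$ is $(40r/n,\log_2(2\sqrt n/\varsigma))$-scalable.*

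*(c) If $q\le\kappa_0/2$, then with probability at least $1-2^{-n}$, $M$ is not the unique solution of (1).*

**Proof.** Rows and columns can be treated separately. As in [12], repeatedly halve a row whose leverage exceeds $\kappa$. This divides its leverage by at most 4 and lowers no other leverage. Hence every row ever halved keeps leverage above $\kappa/4$.

(a) Suppose the set $I$ of rows halved infinitely often is nonempty. Its total leverage tends to the dimension of the part of the column space supported on $I$. This is at most $\kappa_0|I|<\kappa|I|/4$, a contradiction.

(b) Leverages sum to $r$, so fewer than $n/10$ rows are ever halved. A row of weight $a_i$ therefore has leverage at most $a_i^2/\varsigma^2$. It is halved only while $a_i\ge\varsigma/\sqrt n$.

(c) Say $\kappa_0$ is attained by a subspace $\mathcal S$ of the column space. By Markov's inequality, each column independently has probability at least $1/2$ of containing fewer than $\dim\mathcal S$ observations in $\operatorname{supp}\mathcal S$. A nonzero vector of $\mathcal S$ can then be added to that column without changing the data or raising the rank. ∎

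Let $w$ be a sufficiently large absolute constant. Constants $C,c$ never depend on $w$, while those in $O(\cdot)$ may. For $\kappa\ge1/n$ put

$$\begin{gathered}\eta=w^{-2},\quad\Lambda=w^7,\quad K=50\Lambda,\quad\ell=16K\kappa,\\ \beta=\Lambda\ell,\quad\alpha=K\beta,\quad\gamma=\Lambda\alpha,\quad q_0=\Lambda K^2\gamma\log^4n.\end{gathered}\tag{2}$$

We assume $n\ge2$ and $q_0\le1$, which forces $n$ to be large.

Throughout, $V$ has $n$ rows $V_j$ with $|V_j|^2\le\ell$ and orthonormal columns, possibly none. For $d\in[0,1]^n$ let $V_d=D_dV$ and $h(d)=\#\{j:d_j\ne1\}$. The matrix $I-V_d^TV_d$ is positive semidefinite with trace at most $\ell h(d)$. Hence

$$V_d\text{ has at most }2\ell h(d)\text{ singular values below }1/2.\tag{3}$$

**Definition 1.** For an SVD $Z=\sum_k\sigma_ku_kv_k^T$, let

$$f(Z)=\sum_k\log(1+\sigma_k),\qquad\rho=\sum_k\frac{\sigma_k}{1+\sigma_k},\qquad\tau_i=\sum_k\frac{\sigma_ku_{k,i}^2}{1+\sigma_k}.$$

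Define $\tau'_j$ likewise for columns. Let $Z_{\le x}$ be the part of the SVD with $\sigma_k\le x$.

Note that $\|Z_{\le x}\|_*\le(1+x)\rho$, $\|Z_{\le x}\|_F^2\le x(1+x)\rho$ and $\operatorname{rank}(Z-Z_{\le4})\le5\rho/4$. Multiplication by a contraction does not increase $f$. Mirsky's inequality gives $f(Z+W)\le f(Z)+\|W\|_*$.

**Lemma 1.** *$f(D_dZ)\le f(Z)+\frac12\sum_i(d_i^2-1)\tau_i$ for every $d>0$.*

**Proof.** Use the balanced SVD factors $Z=PQ^T$, with $P^TP=Q^TQ=\operatorname{Diag}(\sigma)$. Let $O$ be the polar factor of $D_dZ$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$e^{f(D_dZ)}=\det(I+O^TD_dPQ^T)\le\det(I+P^TD_d^2P)^{1/2}\det(I+Q^TQ)^{1/2}.$$

Now bound the concave function $\log\det$ by its tangent at $I+P^TP$. ∎

**Lemma 2.** *If $H=H_0+BV_d^T$, then $H=H_1+B'V_d^T$ with*

$$\operatorname{rank}H_1\le\operatorname{rank}H_0+2\ell h(d),\qquad\|H_1\|_F\le\|H\|_F,\qquad\|B'\|_F\le2\|H\|_F.$$

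**Proof.** Let $Q$ project onto the left singular vectors of $V_d$ with singular value at least $1/2$. Take $B'V_d^T=HQ$ and $H_1=H(I-Q)$, and use (3). ∎

Let $\|G\|_{(k)}^2=\sum_{i\le k}\sigma_i(G)^2$. The next lemma is the per-vector guarantee for simultaneous iteration in [13, Theorem 1], with accuracy $1/2$, summed over the vectors.

**Lemma 3.** *Given $G$ and $k$, a randomized algorithm using $O((\operatorname{nnz}(G)k+nk^2)\log n)$ operations returns $U$ with $k$ orthonormal columns such that $\|U^TG\|_F^2\ge\frac12\|G\|_{(k)}^2$ with probability at least $0.99$.*

## 3. A uniform sampling inequality

In Sections 3–5, $\Omega$ has rate $q_0$, and $\|H\|_\Omega^2=q_0^{-1}\sum_{\Omega}H_{ij}^2$.

**Definition 2.** A *representation* of $H$ is an identity

$$H_{ij}=\langle x_i,y_j\rangle+d_j\langle z_i,V_j\rangle,\qquad d\in[0,1]^n.$$

Row $i$ has *mass* $|x_i|^2+|z_i|^2$, and column $j$ has mass $|y_j|^2$.

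Without $V$, these are essentially the decomposable matrices of [14]. The following lemma localizes the fast max-norm rates of [15], using random projections as in [16]. The fixed matrix $V$ contributes nothing to the mass.

**Lemma 4.** *Fix $V$ and $g\ge\ell$. With probability at least $1-n^{-10}$, the following holds for every $H$ represented with line masses at most $g$ and total mass $m$. With $s=m+\ell h(d)+g$,*

$$\|H\|_F^2\le C\Big(\|H\|_\Omega^2+\frac{gs\log^3n}{q_0}\Big),\qquad\|H\|_\Omega^2\le C\Big(\|H\|_F^2+\frac{gs\log^3n}{q_0}\Big).$$

**Proof.** We use only the bound $|V_j|^2\le\ell$, so we may rescale all vectors and assume $g=1$. Then $|H_{ij}|\le2$. For each power of two $\xi\in[1/(2n),2]$, we encode an entrywise approximation of $H$ in $Cs\xi^{-2}\log^2n$ bits. The decoder knows $V$ but not $\Omega$.

*First term.* Discard the $x_i,y_j$ of norm below $\xi/10$. Draw standard Gaussian vectors $\omega_1,\omega_2,\dots$. For each remaining vector $x$, store $\langle\omega_k,x\rangle$ for $k\le t(x)=\lceil C|x|^2\xi^{-2}\log n\rceil$.

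Estimate $\langle x,y\rangle$ by averaging the first $t=\min\{t(x),t(y)\}$ products. Both norms lie in $[\xi/10,1]$, so Bernstein's inequality bounds the probability of an error above $\xi/10$ by

$$2\exp\Big(-ct\min\Big\{\frac{\xi^2}{|x|^2|y|^2},\frac{\xi}{|x||y|}\Big\}\Big)\le n^{-3}.$$

Hence some draw works for all pairs and has all stored numbers at most $n$ in modulus. Rounding them to multiples of $n^{-4}$ adds error at most $\xi/10$. There are at most $Cs\xi^{-2}\log n$ records, each of $C\log n$ bits.

*Second term.* Omit it if $\xi>10\sqrt\ell$. Otherwise store the $h(d)\le100s/\xi^2$ values $d_j\ne1$ to accuracy $\xi/10$. Approximate $z_i$ by perceptron updates from $\hat z=0$: while $|\langle z_i-\hat z,V_j\rangle|>\xi/10$ for some $j$, add $\pm\xi V_j/10$ with the matching sign. Each update lowers $|z_i-\hat z|^2$ by at least $\xi^2/100$. So at most $100s/\xi^2$ records $(i,j,\pm)$ are needed.

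The total error is at most $0.4\xi$. Thresholding the decoded matrix at $\xi/2$ gives a set $\mathcal E_\xi$ with

$$\{|H_{ij}|\ge\xi\}\subset\mathcal E_\xi\subset\{|H_{ij}|\ge\xi/10\}.\tag{4}$$

For a fixed set $\mathcal E$, Chernoff's bound gives

$$q_0|\mathcal E|/2-u\le|\mathcal E\cap\Omega|\le2q_0|\mathcal E|+u$$

with probability at least $1-2e^{-u}$. Take $u=2t+10\log n$ for codes of length $t$, and apply a union bound over all codes. Then these inequalities hold for every $\mathcal E_\xi$ with $u=Cs\xi^{-2}\log^2n$.

Multiply by $\xi^2$ and sum over the at most $C\log n$ scales. By (4), the resulting sums are comparable to the sums of $H_{ij}^2$ over all positions and over $\Omega$. Only entries below $1/n$ can be missed, and their squares total at most $1\le s$. ∎

Call $\Omega$ *regular* if $|\Omega|\le2q_0n^2$ and Lemma 4 holds for $g=2^t\gamma$, $0\le t\le\lceil\log_2n\rceil$. This fails with probability at most $n^{-9}/2$. By (2), the number $\theta=\gamma\log^3n/q_0$ satisfies

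$$\theta\le1/(\Lambda\log n),\qquad\theta\gamma\le\beta/K.\tag{5}$$

## 4. The accelerated iteration

The iteration completes a matrix $A$ with $|A_{ij}|\le1$ whose row space is partly known. We assume that, outside an unknown set $J_0$ of columns,

$$A=A_0+B_0V^T+\Xi,\qquad\operatorname{rank}A_0\le r_0,\qquad|\Xi_{ij}|\le\nu.\tag{6}$$

The inputs are the observed entries, $V$, a final smoothing level $\varepsilon_*\in(0,n^2]$, and a number

$$\Gamma\ge r_0+\beta|J_0|+\beta/K+2n^2\nu^2/\varepsilon_*^2.\tag{7}$$

The variables are $X$, $\varepsilon$ and weights $a,b\in\{1,\frac12,\frac14,\dots\}^n$. Let $P_b$ project onto the orthogonal complement of the range of $V_b$, and set

$$Z=\varepsilon^{-1}D_aXD_bP_b,\qquad E=\varepsilon^{-1}D_a(A-X)D_b,\qquad e=w\|E\|_\Omega^2.$$

The auxiliary function and the size of a state are

$$F=f(Z)+e+\alpha\sum_i\log\frac1{a_i}+\beta\sum_j\log\frac1{b_j},\qquad\Theta=\rho+e+\alpha h(a)+\beta h(b)+\Lambda\Gamma.$$

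The *energy* of a set of positions is its contribution to $e$. The *load* $\lambda_i$ of row $i$ is its energy plus $\tau_i/2$. A row is *heavy* if $\lambda_i\ge2\alpha$, and *light* if $a_i<1$ and $\lambda_i\le\alpha/8$. The *row imbalance* is the total load of the heavy rows plus $\alpha$ times the number of light rows. For columns, use $\tau'_j$, $b$ and $\beta$.

**Algorithm 1.** Start with $X=0$, unit weights and $\varepsilon=2^j\varepsilon_*\in[n^2,2n^2)$. Repeatedly perform the first applicable step.

1. *Continuation.* If $\Theta\le2\Lambda\Gamma$, return $X$ when $\varepsilon=\varepsilon_*$, and otherwise halve $\varepsilon$.

2. *Reweighting.* If the row or column imbalance is at least $\Theta/\Lambda$, choose such a side. Halve the weights of its heavy lines and double those of its light lines.

3. *Shrinkage.* Let $G$ equal $wE/q_0$ on $\Omega$ and zero elsewhere. Let $\hat G$ be $G$ with all heavy lines zeroed. Apply Lemma 3 to $\hat G$ with $k=\lceil\Theta/w\rceil$. With the convention $0/0=0$, put
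$$\Delta_1=\frac{w^{1/4}\Theta}{\sqrt{wk}}\frac{UU^T\hat G}{\|U^T\hat G\|_F},\qquad\Delta_2=w^{1/4}\sqrt\Theta\,\frac{\hat GV_b}{\|\hat GV_b\|_F},\qquad\Delta=\Delta_1+\Delta_2V_b^T,$$
$$W=\eta\Delta-\eta Z_{\le4}-(1-\eta)Z_{\le1/\Lambda}.$$
Represent $W$ with $d=b$, the rows of $\eta\Delta_2$ as $z_i$, and balanced SVD factors of $W-\eta\Delta_2V_b^T$. Add $\varepsilon D_a^{-1}WD_b^{-1}$ to $X$. Then *damp* each line of mass $m>\gamma$, multiplying its weight by the largest power of two not exceeding $\sqrt{\gamma/m}$. Keep the new state only if $F$ decreases.

The terms involving $Z$ form a weighted singular value shrinkage in the sense of [1, Definition 1]. It leaves singular values above 4 unchanged and removes those up to $1/\Lambda$.

**Theorem 2.** *Assume (6), (7) and that $\Omega$ is regular. With probability at least $1-n^{-10}$, Algorithm 1 stops after $N=O(\log(n^3/\varepsilon_*))$ iterations, each costing $O(\kappa^2n^3\log^5n)$ operations. Its output has rank $O(\kappa n)$ and norm at most $n^{O(N)}$. There are sets $I,J$ with*

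$$\alpha|I|+\beta|J|\le4\Lambda\Gamma,\qquad\|(X-A)[I^c,J^c]\|_F\le\varepsilon_*\sqrt{2\Lambda\Gamma}.$$

## 5. Convergence analysis

Fix a state under the assumptions of Theorem 2. Set $\Xi=0$ on $J_0$ and $\tilde\Xi=\varepsilon^{-1}D_a\Xi D_b$. By (7), both $\|\tilde\Xi\|_F^2$ and $\|\tilde\Xi\|_\Omega^2$ are at most $\Gamma\le\Theta/\Lambda$. By (6),

$$H:=(E-\tilde\Xi)\Pi_{J_0^c}=(\tilde A-Z+BV_b^T)\Pi_{J_0^c}\tag{8}$$

for some $B$ and some $\tilde A$ of rank at most $r_0$. Moreover $\|H\|_\Omega^2\le4\Theta/w$.

We first show that the error is small outside a few lines.

**Lemma 5.** *There are sets $S$ and $T\subset J_0^c$ with*

$$\alpha|S^c|+\beta|T^c|\le C\Theta/\Lambda,\qquad\|H[S,T]\|_F^2\le C\Theta/w.\tag{9}$$

**Proof.** Consider $u,u'\in(0,1]^n$ and representations of $\hat H=D_uHD_{u'}$ with $x_i,y_j\in\mathbb R^n$ and $d_j=u'_jb_j\mathbf 1_{j\notin J_0}$. Writing $m$ for the total mass, minimize

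$$\frac m2+\gamma\sum_i\log\frac1{u_i}+\gamma\sum_j\log\frac1{u'_j}.$$

Sublevel sets are compact, so a minimizer exists. Scaling $(u_i,x_i,z_i)$ or $(u'_j,y_j)$ by a common factor preserves the representation. Hence every line has mass at most $\gamma$, with equality if its factor is below 1. There are at most $m/\gamma$ such lines, and $\ell h(d)\le(2\Theta+m)/\Lambda$. Lemma 4 and (5) give

$$\|\hat H\|_F^2\le C(\Theta/w+m/\Lambda).\tag{10}$$

Minimality also gives $m\le2\|\hat H-B'V_d^T\|_*+\|B'\|_F^2$ for every $B'$. The contribution of $Z_{\le4}$ to $\hat H$ has nuclear norm at most $5\rho$. By (8), the remainder $R$ has the form required in Lemma 2, with a low rank part of rank at most $2\Theta$. Also $\|R\|_F^2\le2\|\hat H\|_F^2+40\rho$. That lemma yields

$$m\le10\rho+2\sqrt{2\Theta+2\ell h(d)}\,\|R\|_F+4\|R\|_F^2\le C\Theta+Cm/\Lambda.$$

Thus $m\le C\Theta$. Take $S=\{u_i=1\}$ and $T=\{u'_j=1\}\setminus J_0$, and use (10). ∎

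Next, nearly balanced weights leave little room for spurious large singular values.

**Lemma 6.** *Suppose Step 3 applies, and remove the heavy lines from $S$ and $T$. Then (9) still holds, the lines outside $S,T$ have total load at most $C\Theta/\Lambda$, and*

$$\Theta\le C(\rho+e),\qquad\Theta\le C\alpha n,\qquad\operatorname{rank}(Z-Z_{\le4})\le C\Theta/w.$$

**Proof.** Both imbalances are below $\Theta/\Lambda$, which gives the assertions about $S$ and $T$. The loads on either side sum to $\rho/2+e$. Therefore $\alpha h(a)$ and $\beta h(b)$ are at most $8(\rho/2+e)+\Theta/\Lambda$, and $\rho/2+e\le2\alpha n+\Theta/\Lambda$. Since $\Theta>2\Lambda\Gamma$, both bounds on $\Theta$ follow.

Let $\mathcal U,\mathcal V$ be the left and right singular spaces of $Z$ for $\sigma>4$. Let $\mathcal W$ be the orthogonal sum of the range of $V_b$ and the right singular space for $\sigma>1$. The projector onto $\mathcal U$ has trace at most $C\Theta/\Lambda$ on $S^c$. By (3), the projector onto $\mathcal W$ has trace on $T^c$ at most

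$$2\sum_{j\notin T}\tau'_j+4\ell|T^c|+2\ell h(b)\le C\Theta/\Lambda.$$

So the compression of $\Pi_S$ to $\mathcal U$, and the compression $Q$ of $\Pi_T$ to $\mathcal W$, each have at most $C\Theta/\Lambda$ eigenvalues below $1/2$.

Consequently there is a subspace $\mathcal V'\subset\mathcal V$ of codimension at most $C\Theta/\Lambda$ on which the linear map $x\mapsto y=\Pi_TQ^+x$ satisfies

$$\operatorname{proj}_{\mathcal W}y=x,\qquad|y|\le\sqrt2|x|,\qquad\tilde Ay=0,\qquad|\Pi_SZx|\ge2\sqrt2|x|.$$

Then $V_b^Ty=0$ and $|Z(y-x)|\le|y-x|\le|x|$. By (8),

$$|\Pi_SHy|=|\Pi_SZy|\ge(2\sqrt2-1)|x|\ge|y|.$$

The map $x\mapsto y$ is injective and $y$ is supported on $T$. Hence $\dim\mathcal V'\le\|H[S,T]\|_F^2\le C\Theta/w$. ∎

The speed of the method comes from the next lemma. Its gain is proportional to $\Gamma$, as is the cost of halving $\varepsilon$.

**Lemma 7.** *Step 2 lowers $F$ by at least $\Gamma/2$. So does Step 3 whenever the call to Lemma 3 succeeds.*

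**Proof.** By Lemma 1, multiplying the row weights by $d$ changes $F$ by at most $\sum_i[(d_i^2-1)\lambda_i-\alpha\log d_i]$. A heavy row contributes at most $-0.4\lambda_i$, and a light row at most $-0.3\alpha$. For columns the new $Z$ is $ZD_d$ times a projector, so the same argument applies. The gain is at least $0.3\Theta/\Lambda\ge\Gamma/2$.

Now consider Step 3. For positions $\mathcal E$ of energy $e_0$, Cauchy–Schwarz gives

$$\sum_{\mathcal E}|G_{ij}Y_{ij}|\le\sqrt{we_0}\,\|Y\|_\Omega\qquad\text{for every }Y.\tag{11}$$

We repeatedly use $\sqrt{w/\Lambda}=w^{-3}$.

*(i) The direction $\Delta$.* Let $R=\Pi_S(H+Z_{\le4})\Pi_T$, so that $\|R\|_F^2\le C\Theta$. Apply Lemma 2 with $d=b\mathbf 1_T$, using (8) and Lemma 6. It gives $R=R_1+B'V_d^T$ with $\operatorname{rank}R_1\le C\Theta/w$. Since

$$\|B'(V_b-V_d)^T\|_*\le\|B'\|_F\sqrt{\ell|T^c|},$$

we can write $R=R_2+B'V_b^T$ with

$$\|B'\|_F,\ \|R_2\|_F\le C\sqrt\Theta,\qquad\|R_2\|_*\le C\Theta/\sqrt w.$$

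Splitting $\hat G$ after its $k$th singular value gives

$$\langle\hat G,R_2\rangle\le\|\hat G\|_{(k)}\Big(\|R_2\|_F+\frac{\|R_2\|_*}{\sqrt k}\Big)\le\frac{C\Theta}{\sqrt{wk}}\|\hat G\|_{(k)}.$$

When $\Theta<w$, the last step uses $k=1$ and $\|R_2\|_F\le\|R_2\|_*$. Also $\langle\hat G,B'V_b^T\rangle\le C\sqrt\Theta\|\hat GV_b\|_F$. For large $w$, it follows that $\langle\hat G,R\rangle\le\langle\hat G,\Delta\rangle$.

*(ii) The direction $W$.* On lines that are not heavy, the balanced factors of $Z_{\le4}$ and $Z_{\le1/\Lambda}$ have masses at most $20\alpha\le\gamma$. By Lemma 4, their restrictions to these lines have squared $\Omega$-norms at most $C\Theta$ and $C\Theta/\Lambda$, respectively. By (11) and Lemma 6,

$$|\langle\hat G,Z_{\le1/\Lambda}\rangle|+|\langle\hat G,Z_{\le4}-\Pi_SZ_{\le4}\Pi_T\rangle|\le Cw^{-3}\Theta,$$

$$\langle\hat G,\Pi_SH\Pi_T\rangle\ge e-Cw^{-3}\Theta.$$

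Together with (i), these give

$$\langle\hat G,W\rangle\ge\eta e-Cw^{-3}\Theta.\tag{12}$$

*(iii) Damping.* The representation of $W$ has total mass at most $C\Theta\le\gamma n$, and $\|W\|_F^2\le Cw^{-7/2}\Theta$. Let $u,u'$ be the damping factors. Put $W'=D_uWD_{u'}$ and $W''=D_u^2WD_{u'}^2$. The line masses of $W'$ are at most $\gamma$, so Lemma 4 gives $\|W'\|_\Omega^2\le Cw^{-7/2}\Theta$. Heavy lines have energy at most $2\Theta/\Lambda$, so

$$|\langle G-\hat G,W''\rangle|\le Cw^{-3}\Theta.\tag{13}$$

For $1\le t\le\lceil\log_2n\rceil$, let $n_t$ count the lines with mass in $(2^{t-1}\gamma,2^t\gamma]$. Then $\sum_t2^tn_t\le C\Theta/\gamma$. If $n_t>0$, restrict $W$ to the lines of mass at most $2^t\gamma$. Lemma 4 applies with $g=2^t\gamma$ and $s\le C\Theta$, and bounds the squared $\Omega$-norm of this restriction by $C\Theta(1+2^t\theta)$.

Group the positions in damped lines by the larger of their two line masses. On the support of $\hat G$, group $t$ has energy at most $2\alpha n_t$. By (11), Cauchy–Schwarz and (5),

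$$|\langle\hat G,W-W''\rangle|\le C\sqrt{w\alpha\Theta}\Big(\sum_t2^tn_t\Big)^{1/2}\Big(\sum_t(2^{-t}+\theta)\Big)^{1/2}\le Cw^{-3}\Theta.\tag{14}$$

*(iv) The change in $F$.* By (12)–(14), the new data term is at most

$$e-2\langle G,W''\rangle+w\|W'\|_\Omega^2\le e-2\eta e+Cw^{-5/2}\Theta.$$

Shrinkage lowers $f$ by at least $\eta\sum_{\sigma_k\le4}\sigma_k/(1+\sigma_k)\ge\eta(\rho-C\Theta/w)$. Adding $\eta\Delta P_b=\eta\Delta_1P_b$ raises $f$ by at most $\eta\|\Delta_1\|_*\le\eta w^{-1/4}\Theta$.

Damping does not raise $f$. A damped line of mass $m$ adds at most $C\alpha m/\gamma$ to the logarithmic penalties, for a total of at most $C\Theta/\Lambda$. The change in $F$ is therefore at most

$$-\eta(\rho+e)+C\eta w^{-1/4}\Theta\le-c\eta\Theta\le-\Gamma,$$

by Lemma 6 and $\eta\Theta\ge w^5\Gamma$. ∎

**Proof of Theorem 2.** Initially $F=e\le2w/n^2\le\Gamma$, and always $F\ge0$. Halving $\varepsilon$ raises $F$ by at most $\rho+3e\le6\Lambda\Gamma$. There are at most $\log_2(2n^2/\varepsilon_*)$ halvings. No other iteration raises $F$, and each lowers it by $\Gamma/2$ with conditional probability at least $0.99$. Chernoff's bound gives the iteration count.

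At termination $\Theta\le2\Lambda\Gamma$. Lemma 5 and the bound on $\tilde\Xi$ give the conclusion with $I=S^c\cup\{a_i<1\}$ and $J=T^c\cup\{b_j<1\}$.

Only Step 3 can raise the rank of $Z$, and it leaves rank at most $2\Lambda\rho+k=O(\kappa n)$ by Lemma 6. Since $V$ has at most $\ell n$ columns, $X$ also has rank $O(\kappa n)$. In factored form, projections and SVDs cost $O(\kappa^2n^3)$. Sparse products and Lemma 3 cost $O(q_0n^2\cdot\kappa n\log n)$, as claimed.

Finally, an iteration divides a weight by at most $2\sqrt n$, and $\|W\|=O(\sqrt n)$. Summing the updates gives $\|X\|\le n^{O(N)}$. ∎

When $V$ is empty, regularity does not involve $A$. Taking $\kappa=100r/n$, $\Gamma=3r$ and $\varepsilon_*=2n\nu/\sqrt r$ gives the following result.

**Corollary 1.** *Suppose $q_0\le1$ for $\kappa=100r/n$. With probability at least $1-n^{-9}$, the set $\Omega$ has size $O(nr\log^4n)$ and works as follows for all $\nu\in(0,1]$ and all $A$ with $|A_{ij}|\le1$ that are entrywise within $\nu$ of rank $r$. With probability at least $1-n^{-10}$, Algorithm 1 uses $O(nr^2\log^5n\log(n/\nu))$ operations and attains Frobenius error $O(n\nu)$ outside at most $n/100$ lines.*

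## 6. Restarting the iteration

To recover the remaining lines, we extract a matrix $V$ from the current estimate. For a matrix $Y$, let $\pi_i$ and $\pi'_j$ be the diagonal entries of $I-(I+YY^T)^{-1}$ and $I-(I+Y^TY)^{-1}$. These are its *ridge scores*.

**Lemma 8.** *Let $X$ be factored with rank $O(\kappa n)$, and give each line a budget $\lambda\ge1/n$. In $O(\kappa^2n^3\log(n+\|X\|)\log^2n)$ operations one can find $a,b\in(0,1]^n$ with the following properties. Every line of $Y=D_aXD_b$ has ridge score at most $2\lambda$. Every line of weight below 1 has score at least $\lambda/2$ and weight at least $1/(2\sqrt n\|X\|)$.*

**Proof.** Index all $2n$ lines by $i$, and let $t\le0$ be the vector of log weights. By Cauchy–Binet, $g(t)=\frac12\log\det(I+Y^TY)$ is convex. Its gradient is the vector $\pi$ of ridge scores. If an increment $z$ involves only rows or only columns, concavity of $\log\det$ gives

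$$g(t+z)\le g(t)+\tfrac12\sum_i(e^{2z_i}-1)\pi_i.\tag{15}$$

Define the violation at slack $s$ by

$$v_s(t)=\sum_i\big[(\pi_i-e^s\lambda_i)_++\mathbf 1_{t_i<0}(e^{-s}\lambda_i-\pi_i)_+\big].$$

Start at $t=0$ and $s=0$, where $v_0\le2n$. Run $m=\lceil\log_2(32n^2)\rceil$ phases with step $\zeta=1/(4m)$.

Suppose a phase starts at $t^0$ with $v_s(t^0)\le v$. While $v_{s+2\zeta}(t)>v/2$, choose the side carrying at least half of this violation. Move each of its violating coordinates by $\zeta$, downward for large scores and upward for small ones. Afterwards replace $(s,v)$ by $(s+2\zeta,v/2)$.

A line is lowered only if $e^{2t_i}\|X\|^2\ge\pi_i>1/n$. This proves the bound on the weights, so $\|t-t^0\|_\infty\le C\log(n+\|X\|)$. Consider

$$\Phi(t)=g(t)+\sum_i\lambda_i\big[e^s(t_i^0-t_i)_+-e^{-s}(t_i-t_i^0)_+\big].$$

Convexity gives $\Phi(t)\ge\Phi(t^0)-v\|t-t^0\|_\infty$. By (15), lowering a coordinate gains at least $\zeta(e^{-2\zeta}\pi_i-e^s\lambda_i)$. Raising one gains at least $\zeta(e^{-s}\lambda_i-e^{2\zeta}\pi_i)$. Each step thus lowers $\Phi$ by at least $\zeta v/8$.

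A phase therefore has $O(\log(n+\|X\|)/\zeta)$ steps, each costing $O(\kappa^2n^3)$. At the end $v_{1/2}\le1/(16n)$, which implies the score bounds. ∎

Call $X$ a *$(\chi,\delta)$-estimate* of $M$ if $|X_{ij}-M_{ij}|\le\delta$ outside rows $I_0$ and columns $J_0$ with $|J_0|+|I_0|/K\le\chi$. These sets need not be known.

**Lemma 9.** *Let $M$ be $(\kappa,L)$-scalable, and let $X$ be a $(\chi,\delta)$-estimate of rank $O(\kappa n)$ with $\chi\ge1/K$. Apply Lemma 8 to $X/(n^3\delta)$, with row budgets $4\kappa$ and column budgets $4K\kappa$. Let $V$ consist of the right singular vectors of $Y$ with singular value above 1.*

*Then $|V_j|^2\le\ell$, and $A=MD_b$ satisfies (6) outside $J_0$ with*

$$r_0=20K\kappa\chi,\qquad\nu=3\cdot4^Ln^3\delta.$$

*Moreover, $b_j\ge2^{-L}$ outside $J_0$ and at most $9\chi$ further columns.*

**Proof.** First, $|V_j|^2\le2\pi'_j\le\ell$. Let

$$I_1=\{i\notin I_0:a_i<a_i^*\},\qquad J_1=\{j\notin J_0:b_j<b_j^*\}.$$

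The ridge scores on $I_1$ sum to at least $2\kappa|I_1|$. We bound this sum from above by modifying $Y$ three times.

- Delete the columns $J_0$. This raises no row score and lowers no remaining column score. Row and column scores have equal totals, so the sum falls by at most $8K\kappa|J_0|$.
- Delete the rows $I_0$. This lowers no remaining row score.
- Replace $X$ by $M$. This changes $Y$ by at most $n^{-2}$ in spectral norm. By the resolvent identity, $Y\mapsto(I+YY^T)^{-1}$ is 1-Lipschitz, so the sum changes by at most $1/n\le\kappa$.

Let $\mathcal U$ be the column space of $D_{a^*}M$, and put $u_i=\mathbf 1_{i\notin I_0}a_i/a_i^*$. The resulting ridge scores are at most the leverage scores of $D_u\mathcal U$.

We have $u\le1$ on $I_0\cup I_1$ and $u\ge1$ elsewhere. Thus $D_u$ does not increase the share of any vector's squared norm on $I_0\cup I_1$. By Courant–Fischer, the total leverage of $D_u\mathcal U$ there is at most that of $\mathcal U$, and hence at most $\kappa|I_0\cup I_1|$. Therefore

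$$2|I_1|\le|I_0|+|I_1|+8K|J_0|+1.$$

The same argument for columns gives $2K|J_1|\le|J_0|+|J_1|+8|I_0|+1$. Since $K\chi\ge1$, we obtain $|I_1|\le9K\chi$ and $|J_1|\le9\chi$.

Let $S=(I_0\cup I_1)^c$. We have $\|Y(I-VV^T)\|\le1$, and $a_i\ge2^{-L}$ on $S$. So $A[S,J_0^c]$ is within $2^{L+1}n^3\delta$, in spectral norm, of the corresponding block of some $BV^T$.

Let $U$ be an orthonormal basis of $\mathcal U$. At most $2\kappa|S^c|\le r_0$ eigenvalues of $U_S^TU_S$ are below $1/2$. Inverting $U_S$ on the other eigenvectors and undoing the scaling gives

$$M=M_0+\Psi M[S,:],\qquad\operatorname{rank}M_0\le r_0,\qquad\|\Psi\|\le\sqrt2\,2^L.$$

Multiplying by $D_b$ proves (6). ∎

## 7. Proof of Theorem 1

Let $t_*=\lfloor\log_2n\rfloor+1$, and choose $C_1$ so that $q\ge t_*q_0$. We first generate $t_*$ independent samples of rate $q_0$ inside $\Omega$. To do so, thin $\Omega$ to rate $1-(1-q_0)^{t_*}$. Then draw the memberships of each retained position, conditioned on at least one membership.

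Put

$$\chi_t=2^{-t}n/K,\qquad\delta_t=\delta\,(8^Ln^6)^{t-t_*}.$$

The zero matrix is a $(\chi_0,\delta_0)$-estimate, with every row exceptional. We show that stage $t<t_*$ turns a $(\chi_t,\delta_t)$-estimate of $M$ into a $(\chi_{t+1},\delta_{t+1})$-estimate of $M^T$. The next stage works with the transpose.

Since $\chi_t\ge1/K$, Lemma 9 provides $b$, $V$ and $\nu$. The next sample is independent of $V$, so it is regular with probability at least $1-n^{-9}/2$. Run Algorithm 1 on this sample with

$$A=MD_b,\qquad\Gamma=4\beta\chi_t,\qquad\varepsilon_*=n^2\nu.$$

Each of the four terms in (7) is at most $\beta\chi_t$, so Theorem 2 applies. Its output $X'$ has error at most $\sqrt n\,\varepsilon_*$ outside sets $I$ and $J\supset J_0$ with $K|I|+|J|\le16\Lambda\chi_t$.

Consequently $X'D_b^{-1}$ is within $2^L\sqrt n\,\varepsilon_*\le\delta_{t+1}$ of $M$ outside $I$, $J$ and at most $9\chi_t$ further columns. After transposition, the exceptional size is at most

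$$|I|+\frac{|J|+9\chi_t}{K}\le\frac{16\Lambda+9}{K}\chi_t\le\chi_{t+1}.$$

As $\chi_{t_*}<1/K$, no exceptional line remains after the last stage. We transpose back if necessary. The total failure probability is at most $t_*n^{-9}\le n^{-8}$.

It remains to count operations. Write $\mathcal B=L+\log(n/\delta)$, so that $\log(1/\delta_t)=O(\mathcal B\log n)$. Each call to Algorithm 1 has $O(\mathcal B\log n)$ iterations. All calls together cost $O(\kappa^2n^3\mathcal B\log^7n)$.

By Theorem 2 and the weight bound in Lemma 8, each stage increases $\log(n+\|X\|)$ by $O(\mathcal B\log^2n)$. This logarithm thus stays $O(\mathcal B\log^3n)$, and all calls to Lemma 8 together cost $O(\kappa^2n^3\mathcal B\log^6n)$. Reading and thinning the data costs $O(|\Omega|)$, and drawing the memberships is covered by the bounds above. ∎

## 8. Conclusions

Making row and column weights variables of the RNNM auxiliary function gives a first-order method that completes every fixed square matrix within a factor $O(\log^5n)$ of its own uniqueness threshold. Coherence that scaling can remove costs no additional samples. It enters the running time only through the logarithm $L$ of the range of that scaling.

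The results concern the limit $p\to0$ and the modified iteration of Section 4, not the unmodified algorithm of [1]. They assume uniform sampling and exact arithmetic. The constants are large, and no numerical experiments were performed.
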